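\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\E}{\mathbf{E}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\GG}{\mathbf{G}}
\newcommand{\bbr}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ve}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\ov}{\overline}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\sign}{sign}
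\DeclareMathOperator{\tr}{tr}

\title{Nonparametric regression with an unknown martingale noise.\\
The smoothness threshold for robust asymptotic equivalence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A periodic signal is observed over $n$ periods in a martingale noise. It is
known only that the variance rate of the noise is at most $\sigma$ and that its
jumps have a bounded sixth moment. We ask for one randomization, free of the
signal and of the noise distribution, which turns the observations into the
Gaussian white noise model with the same $n$ and $\sigma$, asymptotically in
total variation. Over a Sobolev or H\"older ball of smoothness $k$ it exists if
and only if $k>k_*=(1+\sqrt{17})/8\approx0.64$, in place of the classical value
$1/2$. Above $k_*$ the white noise is asymptotically least favourable for every
bounded loss. Below $k_*$ it is not. For $1/2<k\le k_*$ and sufficiently many
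moments, not knowing the noise costs $n^{1/(2k)+o(1)}$ periods. Over H\"older
balls the same threshold holds for regression with a uniform random design.
\end{abstract}

\section{Introduction}\label{sec:In}

We consider the continuous time regression model
\begin{equation}\label{In.1}
\dd y_t=S(t)\,\dd t+\dd\xi_t\,,\qquad 0\le t\le n\,,\qquad y_0=\xi_0=0\,,
\end{equation}
where $n$ is an integer, $S$ is an unknown $1$-periodic function and the noise
$\xi$ has an unknown distribution $Q$. We assume that $\xi$ is a square
integrable martingale in some filtration, that its continuous part has the
bracket $\int_0^tc_s\,\dd s$, that its jumps have the compensator
$\nu_t(\dd x)\,\dd t$, and that almost surely
\begin{equation}\label{In.2}
c_t+\int x^2\,\nu_t(\dd x)\le\sigma\,,\qquad
\int|x|^p\,\nu_t(\dd x)\le L\,,\qquad 0\le t\le n\,.
\end{equation}
The constants $\sigma>0$, $p\ge4$ and $L\ge(4\sigma)^{p/2}$ are fixed. The
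characteristics $c_t$ and $\nu_t$ may depend on time and on the past in any way.
Let $\cQ_n$ be the family of all such distributions. It contains the
distribution $Q_0$ of $\sqrt\sigma\,w$, where $w$ is a standard Brownian motion.
The quality of a possibly randomized decision rule $T$ under a loss $\ell$ is
measured by the robust risk
\begin{equation}\label{In.3}
\cR^*_n(T,S)=\sup_{Q\in\cQ_n}\cR_Q(T,S)\,,\qquad
\cR_Q(T,S)=\E_{S,Q}\,\ell(S,T)\,.
\end{equation}

Konev and Pergamenshchikov \cite{KP2} studied such a risk for the quadratic loss
and for families of semimartingale noises containing $Q_0$. They proved that the
robust minimax risk over a Sobolev ball is asymptotically the minimax risk under
$Q_0$ alone. Their upper bound goes through linear estimators, whose quadratic
risk depends on two moments of the noise only. This leaves open whether the white
noise is least favourable for the model itself, that is, also for tests,
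confidence sets and other losses.

Our aim is to settle this question for the family $\cQ_n$. Let $\PP_{S,Q}$ be
the law of \eqref{In.1}, and let $\GG_{S,n'}$ be its law for $Q=Q_0$ and $n'$
periods. Define the robust deficiency
\begin{equation}\label{In.4}
\Delta(n,n')=\inf_K\ \sup_{S\in\Theta_k}\ \sup_{Q\in\cQ_n}
\|K\PP_{S,Q}-\GG_{S,n'}\|_{TV}\,,
\end{equation}
where $K$ runs over Markov kernels and the distance takes values in $[0,1]$. We
say that the model is \emph{robustly equivalent} to the white noise if
$\Delta(n,n)\to0$. For the risk \eqref{In.3} no comparison in the other direction
is needed, since $Q_0\in\cQ_n$. The set $\Theta_k$ is, throughout, either of the
balls
\begin{align*}
W^k_r&=\Big\{S:\ \sum_{j\ge1}j^{2k}(S,\phi_j)^2\le r\Big\}\,,&&k>0\,,\\
H^k_r&=\big\{S:\ |S(t)|\le r\,,\ |S(t)-S(s)|\le r|t-s|^k\big\}\,,&&0<k\le1\,,
\end{align*}
of $1$-periodic functions, where $r>0$ and $(\phi_j)$ is the trigonometric basis.

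We show that for $p\ge6$ robust equivalence holds if and only if
\begin{equation}\label{In.5}
k>k_*=\frac{1+\sqrt{17}}8\,,\qquad\mbox{that is,}\qquad
\frac1{2k}<1-\frac1{4k+2}\,.
\end{equation}
The obstruction has nothing to do with heavy tails or with dependence. It comes
from a noise with bounded jumps and independent increments whose variance is
slightly \emph{below} $\sigma$ and oscillates too finely to be estimated. Such a
variance correlates the low and the high frequencies of the data. To remove this
correlation one has to give up about $n^{1/(2k)}$ periods, whereas in the white
noise model a loss of $o(n^{1-1/(4k+2)})$ periods goes unnoticed.

Robust risks of the form \eqref{In.3} were used for nonparametric regression in
\cite{GP} and for semimartingale noise in \cite{KP1,KP2,KP3}. The comparison with
the white noise in Le Cam's sense goes back to Brown and Low \cite{BL} and
Nussbaum \cite{Nu}. It was extended to random designs in \cite{BCLZ2}, to
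Poisson processes in \cite{BCLZ4} and to a known regular error density in
\cite{GN}. In these works the form of the noise is known, and smoothness above
$1/2$ suffices. Three papers with a partly unknown noise are closest to ours.
Carter \cite{Ca} treats Gaussian errors with the variance as a second parameter.
Cai and Zhou \cite{CZ} approximate local medians by a Gaussian regression, for
i.i.d.\ errors with an unknown symmetric density and smoothness above $3/4$.
Mariucci \cite{Ma} filters compound Poisson jumps out of a model with a known
diffusion coefficient. In $\cQ_n$ the jumps cannot simply be deleted, because
their unknown compensator would be confounded with $S$.

Our construction borrows several ideas. Completing the quadratic variation of a
martingale by a Gaussian variable is classical in Lindeberg's method
(see \cite{Bo}). Haar expansions are used for equivalence in \cite{BCLZ2,BCLZ4}.
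The passage from a signed kernel to a Markov kernel is a principle of \cite{LBP},
where it is done by rejection sampling. Our treatment of the third cumulant is a
variant of the Cornish--Fisher correction. The value of additional observations
was studied in \cite{LC,LZ}.

Section~\ref{sec:Pr} constructs the basic step of the randomization and states
its error bound. Section~\ref{sec:Mr} contains the main results and
Section~\ref{sec:Ex} two examples. The upper and the lower bound for
\eqref{In.4} are proved in Sections~\ref{sec:Up} and~\ref{sec:Lo}. Auxiliary
statements are collected in the Appendix.

\section{Reduction procedure}\label{sec:Pr}

In Sections \ref{sec:Pr} and \ref{sec:Up}--\ref{sec:A} we rescale $y$ so that
$\sigma=1$. Constants $C$ do not depend on $n$, $S$ or $Q$. An event is
\emph{negligible} if its probability is $O(n^{-A})$ for every $A$, uniformly in
all parameters. The sign $\preceq$ is the order of symmetric matrices, and
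$\|\cdot\|$ and $\|\cdot\|_F$ are their operator and Frobenius norms. For
$H\succ0$ we put $|w|_H^2=w^\top H^{-1}w$ and
$\|B\|_H=\|H^{-1/2}BH^{-1/2}\|_F$. If $\Gamma$ is not positive definite,
$\cN(U,\Gamma)$ means the point mass at zero.

In this section $1/2<k<1$, and we impose the moment condition
\begin{equation}\tag{M}\label{M}
\frac1{2k}+\frac1{p-1}<1\,.
\end{equation}

\paragraph{Coordinates.}
Let $(h_I)$ be the Haar basis, extended periodically. It is indexed by the dyadic
intervals $I$, of level $l\ge0$ if $|I|=2^{-l}$. The constant function is indexed
by a second copy of $[0,1)$, of level $-1$. Put $\theta_I=(S,h_I)$. On $\Theta_k$
one has $\|S(\cdot+h)-S\|_{L_2}\le C|h|^k$, and hence
\begin{equation}\label{Pr.1}
\sum_{|I|\le2^{-l}}\theta_I^2\le C\,2^{-2lk}\,,\qquad l\ge0\,.
\end{equation}
We keep the $d=2^{l_1}\asymp n^{1/(2k)}\ln n$ indices of level less than $l_1$
and set
$$
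a(t)=n^{-1/2}(h_I(t))_I\,,\qquad\vartheta=\sqrt n\,(\theta_I)_I\,.
$$
Then $\int_0^1aa^\top\dd t=\Id/n$ and $\int_0^1aS\,\dd t=\vartheta/n$. Let
$\Pi_l$ be the projection of $\bbr^d$ on the coordinates of level less than $l$.

Fix $0<\gamma<\min\{1-1/(2k),\,1/3\}$ and put
$$
\ve=n^{-\gamma}\,,\qquad
\ve_I=\max\Big\{\ve,\ \frac{|I|^{-k}}{\sqrt n\,\ln^2n}\Big\}\,,\qquad
\Lambda=\mathrm{diag}(\ve_I)\,.
$$
The matrix $\Lambda$ is the variance which one step is allowed to waste. We have
$$
\alpha:=\sup_t|a(t)|^2_\Lambda\le Cn^{-1/2}d^{1-k}\ln^2n=n^{1/(2k)-1+o(1)}\,.
$$
Let $\eta=n^{-c}$, $b=\sqrt{\eta/\alpha}$, $b_0=\max\{b,\eta^{-2}\ve^{-1}\}$ and
$l_0=\lfloor\log_2(1/\eta)\rfloor$. We fix $c>0$ so small that for large $n$ one
has $l_0<l_1$ and
\begin{equation}\label{Pr.2}
\alpha\le\eta^3\ve\,,\qquad
\sqrt n\,(\eta b)^{1-p}\le\eta\,,\qquad
\sup_t|b_0\Pi_{l_0}a(t)|_\Lambda^2\le\eta\,.
\end{equation}
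The first inequality uses $\gamma<1-1/(2k)$ and the second uses \eqref{M}. The
third uses $\gamma<1/3$ and $|\Pi_{l_0}a|_\Lambda^2\le2^{l_0}/(n\ve)$. Finally we
fix an integer $q\ge5$ with $\eta^{q/2}\le n^{-3}$.

\paragraph{Correctors.}
By Proposition~\ref{A.1}, for $3\le s<q$ there are positive measures $\pi_s^\pm$
with finite support such that
\begin{equation}\label{Pr.3}
\int\big(e^{z\lambda-\lambda^2/2}-1\big)\,\pi_s^\pm(\dd z)
=\pm\lambda^s+O(\lambda^q)\,,\qquad\lambda\to0\,.
\end{equation}
Let a polynomial in $u\in\bbr^d$ be written as
$\sum_i\kappa_i\langle w_i,u\rangle^{s_i}$, with $3\le s_i<q$ and
$\sum_i|\kappa_i|<\infty$. Its \emph{corrector} is the compound Poisson process
$(X_\tau,W_\tau)_{0\le\tau\le1}$ which, for each $i$, jumps by
$(zw_i,\,w_iw_i^\top)$ at the rate
$|\kappa_i|\,\pi_{s_i}^{\sign\kappa_i}(\dd z)$. The \emph{cost} of the corrector
is the matrix $\sum_i|\kappa_i|w_iw_i^\top$. Both depend on the way the
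polynomial is written. We say that a term $\kappa\langle w,u\rangle^s$ is taken
\emph{at the scale $b$} if it is written as
$\kappa b^{-s}\langle bw,u\rangle^s$.

\paragraph{One step.}
Let $0\le v'\le1$, $1\le j\le\ln^2n$ and $0<v\le\max\{v',\ve\}$, with $vn$ an
integer. Put $\Sigma=v'\Id+j\Lambda$, so that $\Sigma\succeq v\Id$. Let
$\varsigma_I$ be the diagonal entries of $\Sigma/2$. The step merges the path
$(y_t)_{t\le vn}$ with a vector $G\sim\cN(v'\vartheta,\Sigma)$.

Delete from $y$ the jumps of modulus greater than $\eta b$. Call the result
$\ov y$, and let $x_i$ be its jumps and $t_i$ their times. Put
$$
Y=\int_0^{vn}a\,\dd\ov y\,,\quad
V=\int_0^{vn}aa^\top\dd[\ov y]\,,\quad
P(u)=\sum_i\sum_{s=3}^{q-1}\frac{(-1)^{s-1}}s\,x_i^s\langle a(t_i),u\rangle^s\,.
$$
The bracket $[\ov y]$ is a measurable function of the path which does not depend
on $S$ or $Q$ (see \cite{Ka}).

The motivation is that $\langle Y,u\rangle-u^\top Vu/2+P(u)$ is, up to order $q$,
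the logarithm of a stochastic exponential. So we should like to add to $Y$ a
vector with the covariance $\mathrm{const}-V$ and with the higher cumulants given
by $P$. A corrector supplies these cumulants, but its cost for the cubic part of
$P$ is too high. Most of the cubic part will be produced instead by letting the
covariance of the added vector depend linearly on $G$.

Write $\lambda_l(t)=\langle\Pi_la(t),u\rangle$. For $J$ of level $l$ with
$l_0\le l<l_1$ define the quadratic form
$$
R_J(u)=\frac1{3\varsigma_J}\sum_ix_i^3\,a_J(t_i)\,
\big(\lambda_{l+1}^2+\lambda_{l+1}\lambda_l+\lambda_l^2\big)(t_i)\,,
$$
and put $R_J=0$ for the other $J$. Since $\lambda_{l+1}-\lambda_l=a_Ju_J$ on $J$,
the differences $\lambda_{l+1}^3-\lambda_l^3$ telescope, and
\begin{align}
P^*&:=P-\sum_J\varsigma_J\Big(u_JR_J+\frac12R_J^2\Big)\label{Pr.4}\\
&\phantom{:}=\frac13\sum_ix_i^3\lambda_{l_0}^3(t_i)
+\big\{\mbox{terms of $P$ with $s\ge4$}\big\}
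-\frac12\sum_J\varsigma_JR_J^2\,.\notag
\end{align}
Let $f_J$ be the constant value of $\Pi_la$ on $J$, and let
$g_J=(n|J|)^{-1/2}e_J$, where $e_J$ is the coordinate vector. Then $R_J$ is a
quadratic form in the two variables $\langle f_J,u\rangle$ and
$\langle g_J,u\rangle$. Hence $R_J^2$ is a unique linear combination of the
powers $\langle f_J+\iota g_J,u\rangle^4$, $\iota=0,\dots,4$. Let $(X^*,W^*)$ be
the corrector of $P^*$ written in this way, with the cubic terms at the scale
$b_0$ and all other terms at the scale $b$.

For $g\in\bbr^d$ define the symmetric matrix $B(g)$, and a convex set $\cB$, by
$$
\frac12\,u^\top B(g)u=\sum_J\langle g,e_J\rangle R_J(u)\,,\qquad
\cB=\{B:\ -\Lambda/20\preceq B\preceq\Lambda/20\}\,.
$$
Draw $\zeta\sim\cN(0,\Sigma/4)$ and put $G'=G/2+\zeta$, $G''=G/2-\zeta$. These
vectors are independent, with the law $\cN(v'\vartheta/2,\Sigma/2)$. Let $\wh B$
be the element of $B(G'')-\cB$ with the least norm $\|\cdot\|_\Sigma$. The output
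of the step is a vector $\wt G$ drawn from
\begin{equation}\label{Pr.5}
\cN\big(Y+G+X_1^*\,,\ \Lambda+v\Id-V+B(G')-\wh B-W_1^*\big)\,.
\end{equation}

\begin{theorem}\label{Th.step}
Let $1/2<k<1$ and let \eqref{M} hold. Suppose that
$G\sim\cN(v'\vartheta,\Sigma)$ is independent of $(y_t)_{t\le vn}$. Then for some
$c'>0$, uniformly in $S\in\Theta_k$, $Q\in\cQ_n$ and $v,v',j$ as above,
$$
\big\|\,\mathrm{Law}(\wt G)-\cN\big((v+v')\vartheta,\ \Sigma+v\Id+\Lambda\big)
\big\|_{TV}\le Cn^{-c'}\,.
$$
\end{theorem}

\section{Main results}\label{sec:Mr}

We begin with the upper bound. Below $m=m_n$ is an integer with $0\le m<n$.

\begin{theorem}\label{Th.up}
Let $p\ge4$ and let \eqref{M} hold, so that $k>1/2$.
\begin{itemize}
\item[(i)] If $k>k_*$, then $\Delta(n,n)\to0$.
\item[(ii)] If $k\le k_*$ and $m\ge n^{1/(2k)+\epsilon}$ for some fixed
$\epsilon>0$, then $\Delta(n,n-m)\to0$.
\end{itemize}
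\end{theorem}

The next theorem shows that neither $k_*$ nor the exponent $1/(2k)$ can be
lowered, whatever the number of moments.

\begin{theorem}\label{Th.lo}
Let $1/2<k\le k_*$ and $m=o(n^{1/(2k)})$. Then
$$
\liminf_{n\to\infty}\Delta(n,n-m)>0\,,
$$
and $\Delta(n,n-m)\to1$ if $k<k_*$. This remains true if $\cQ_n$ is reduced to
the noises with independent increments and with jumps bounded by $\sqrt{2\sigma}$.
\end{theorem}

For $p\ge6$ the condition \eqref{M} holds whenever $k>5/8$, and $k_*>5/8$.
Moreover, the balls $\Theta_k$ grow as $k$ decreases. This gives the threshold.

\begin{corollary}\label{Co.1}
Let $p\ge6$. The model \eqref{In.1}, \eqref{In.2} is robustly equivalent to the
white noise over $\Theta_k$ if and only if $k>(1+\sqrt{17})/8$.
\end{corollary}

In terms of the risk \eqref{In.3} the results read as follows.

\begin{corollary}\label{Co.2}
(i) Let $p\ge4$, $k>k_*$ and let \eqref{M} hold. There are kernels $K_n$ such
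that
$$
\sup_{\ell,\,T}\ \sup_{S\in\Theta_k}
\big|\cR_n^*(T\circ K_n,S)-\cR_{Q_0}(T,S)\big|\to0\,,
$$
where $\ell$ runs over all losses with values in $[0,1]$ and $T$ over all rules.

(ii) Let $k<k_*$. There are losses $\ell_n$ with values in $\{0,1\}$ for which
$$
\inf_T\sup_{S\in\Theta_k}\cR_{Q_0}(T,S)\to0\,,\qquad
\inf_T\sup_{S\in\Theta_k}\cR_n^*(T,S)\to1\,.
$$
\end{corollary}

Part (i) is immediate from Theorem~\ref{Th.up}. Part (ii) is proved at the end of
Section~\ref{sec:Lo}.

\begin{remark}
Under the conditions of part (i), every sharp white noise result on $\Theta_k$
which concerns a bounded loss holds for the robust risk with the same constant.
This covers levels and powers of tests, coverage of confidence sets and deviation
probabilities of estimators in any norm. The kernel built for one $k$ serves all
smoother balls, so adaptive procedures are transferred as well. Unbounded losses
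are not covered.
\end{remark}

\begin{remark}
The threshold is caused by the jumps. If $\xi$ is continuous, then $c_t$ is read
off from $[y]$. Adding $\int\sqrt{\sigma-c_t}\,\dd\wt w_t$, with an independent
Brownian motion $\wt w$, then gives the white noise model exactly, with no
smoothness assumption.
\end{remark}

\section{Examples}\label{sec:Ex}

\subsection{L\'evy noise}

The example of \cite{KP2} is $\xi=\varrho_1w+\varrho_2z$. Here $z$ is a compound
Poisson process with the intensity $\lambda$ and with centred jumps of variance
one and fourth moment $\mu_4$, and $\varrho_1^2+\lambda\varrho_2^2\le\sigma$. One
has $\int x^4\nu_t(\dd x)\le\sigma\varrho_2^2\mu_4$. If $\varrho_2^2\mu_4$ stays
bounded, Theorem~\ref{Th.up} applies with $p=4$ and any $k>3/4$. In particular it
applies to all the Sobolev balls of \cite{KP2}, where $k\ge1$. The conclusion is
the same if $\varrho_1$, $\varrho_2$ and $\lambda$ are predictable processes
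obeying these bounds.

\subsection{Regression with a random design}

Let $(T_i,Y_i)_{i\le n}$ be i.i.d., with $T_i$ uniform on $[0,1]$ and
\begin{equation}\label{Ex.1}
Y_i=S(T_i)+\xi_i\,,\quad\E(\xi_i|T_i)=0\,,\quad
\E(\xi_i^2|T_i)\le\sigma\,,\quad\E(\xi_i^6|T_i)\le L\,,
\end{equation}
where $L\ge64\sigma^3$. The conditional law of the error is otherwise unknown.

\begin{corollary}\label{Co.3}
Let $0<k\le1$. There are kernels which transform the sample \eqref{Ex.1} into
$\GG_{S,n}$ with a total variation error tending to zero, uniformly over
$S\in H_r^k$ and over the error laws, if and only if $k>k_*$.
\end{corollary}

\begin{proof}
Necessity is shown at the end of Section~\ref{sec:Lo}. Let $k>k_*$. Divide
$[0,1]$ into $D=\lceil n^{1/5}\rceil$ equal cells. On each cell let $\wh S$ be
$D/n_0$ times the sum of those $Y_i$, $i\le n_0=\lceil n^{3/4}\rceil$, for which
$T_i$ lies in the cell. The bias is $O(D^{-k})=o(n^{-1/8})$ and the variance is
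$O(D/n_0)$. By Chebyshev's inequality, $\sup|\wh S-S|\le n^{-1/8}$ with
probability $1-O(n^{-1/10})$.

Let $n'=n-2n_0$. Take a Poisson number, with mean $n'$, of the remaining
observations. There are enough of them with probability tending to one. Put
$\tau_i=T_i+N_i$, with independent $N_i$ uniform on $\{0,\dots,n'-1\}$, extend
$\wh S$ periodically, and set
$$
y_t=\int_0^t\wh S(s)\,\dd s+\sum_{\tau_i\le t}\big(Y_i-\wh S(T_i)\big)\,.
$$
Given $\wh S$, this is the model \eqref{In.1} on $n'$ periods, with $p=6$, a
larger constant $L$, and $\sigma'=\sigma+n^{-1/4}$ in place of $\sigma$.
Theorem~\ref{Th.up}, applied to $\sqrt{\sigma/\sigma'}\,y$, gives the white noise
model with the noise level $\sigma'/n'=(1+O(n^{-1/4}))\,\sigma/n$. Since
$1/4>1/(4k+2)$, Proposition~\ref{A.5} completes the proof.
\end{proof}

\section{Upper bound}\label{sec:Up}

\subsection{Proof of Theorem~\ref{Th.step}}

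\paragraph{Step 1. Costs.}
Put $V_s=\sum_i|x_i|^s\,aa^\top(t_i)$. Let $0\le\varphi(x)\le x^2$ for
$|x|\le\eta b$. Consider the compensated sum of the matrices
$\varphi(x_i)\Lambda^{-1/2}aa^\top(t_i)\Lambda^{-1/2}$. Its jumps have norm at
most $(\eta b)^2\alpha=\eta^3$. Since $\int x^4\nu_t(\dd x)\le C$, its variance
rate is dominated by $C\alpha\Lambda^{-1/2}aa^\top(t)\Lambda^{-1/2}$, and the
integral of this matrix has norm at most $C\alpha/\ve\le C\eta^3$. By
Proposition~\ref{A.3}, outside a negligible event the sum
$\sum_i\varphi(x_i)aa^\top(t_i)$ exceeds its compensator by at most $\Lambda/20$.

We apply this to $x^2$, $|x|^3/(\eta b_0)$ and $x^4/(\eta b^2)$. The compensator
of $V$ is at most $v\Id$ by \eqref{In.2}. For the other two functions it is at
most $C\eta\ve\,\Id$, by the choice of $b_0$ and \eqref{Pr.2}. Hence the event
$$
\Omega=\big\{V\preceq v\Id+\Lambda/20\,,\quad
V_3\preceq\eta b_0\Lambda\,,\quad V_4\preceq\eta b^2\Lambda\big\}
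$$
has a negligible complement.

Fix a path in $\Omega$. Let $\omega_J$ be the sum of $x_i^4$ over
$t_i\in J\pmod 1$. Since $V\preceq2\Sigma$, the Cauchy--Schwarz inequality gives
$\sum_i|x_i|^3|a_J(t_i)|\le2\sqrt{\omega_J\varsigma_J}$. Therefore
\begin{equation}\label{Up.1}
\mbox{the coefficients of $R_J$ in
$\langle f_J,u\rangle,\langle g_J,u\rangle$ are at most
$C\sqrt{\omega_J/\varsigma_J}$ in modulus.}
\end{equation}
The sum of $\omega_J(f_Jf_J^\top+g_Jg_J^\top)$ over the level $l$ equals
$\Pi_lV_4\Pi_l+(\Pi_{l+1}-\Pi_l)V_4(\Pi_{l+1}-\Pi_l)$. As $\Lambda$ is diagonal,
\begin{equation}\label{Up.2}
\sum_J\omega_J(f_Jf_J^\top+g_Jg_J^\top)\preceq C\eta b^2(\ln n)\,\Lambda\,.
\end{equation}
The three parts of $P^*$ in \eqref{Pr.4} have costs at most
$b_0^{-1}\Pi_{l_0}V_3\Pi_{l_0}$, $Cb^{-2}V_4$, and $Cb^{-2}$ times the left side
of \eqref{Up.2}. So the cost of $(X^*,W^*)$ is at most $C\eta(\ln n)\Lambda$.

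We also need the corrector $(X,W)$ of $P$ itself, with all terms at the scale
$b$. It is used only in the proof. Since $|x_i|\le\eta b$, its cost is at most
$C\eta V\preceq C\eta\Sigma$. By \eqref{Pr.2}, all the vectors $w_i$ of both
correctors satisfy $|w_i|_\Lambda^2\le16\eta$.

Let $(\zeta_\tau)$ be a Brownian motion with the covariance $\tau\Sigma/2$. The
matrix $\Lambda^{-1/2}B(\zeta_1)\Lambda^{-1/2}$ is a Gaussian series with the
coefficients $A_J=\sqrt{\varsigma_J}\,\Lambda^{-1/2}B(e_J)\Lambda^{-1/2}$. By
\eqref{Up.1},
$$
A_J^2\preceq C\alpha\,\omega_J\,
\Lambda^{-1/2}(f_Jf_J^\top+g_Jg_J^\top)\Lambda^{-1/2}\,,
$$
so that $\|\sum_JA_J^2\|\le C\eta^2\ln n$. Now we use \eqref{A.gs} and
Proposition~\ref{A.4}, the latter with $H=\Lambda$ and $H=\tau\Sigma+\Lambda$. For
each $\tau\in[0,1]$, outside a negligible event,
\begin{equation}\label{Up.3}
B(\zeta_\tau)\in\cB\,,\qquad W_\tau^*\preceq\Lambda/20\,,\qquad
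W_\tau\preceq(\tau\Sigma+\Lambda)/20\,.
\end{equation}

\paragraph{Step 2. The signal in the covariance.}
The vector $G'$ is not centred, so $B(G')$ contains the unknown matrix
$B_1=B(v'\vartheta/2)$. Put $B_*=B_1-\wh B$. Let $\Omega'$ be the part of
$\Omega$ on which $B(G'')-B_1\in\cB$. By \eqref{Up.3} its complement is
negligible. On $\Omega'$ the matrix $B_1$ competes in the definition of $\wh B$,
whence
\begin{equation}\label{Up.4}
B_*\in2\cB\,,\qquad\|B_*\|_\Sigma\le2\|B_1\|_\Sigma\,.
\end{equation}
If $v'=0$, then $B_1=0$. Otherwise let $B^{(l)}$ be the contribution to $B_1$ of
the intervals $J$ of level $l\ge l_0$. The entry $(I,I')$ of $B(e_J)$ vanishes
unless $I$ and $I'$ both contain $J$. By \eqref{Up.1} its square is at most
$C\omega_J/(\varsigma_Jn^2|I||I'|)$. Recall that $2\varsigma_I\ge\max\{v,v'\}$
for all $I$. For $I'\subseteq I$ the Cauchy--Schwarz inequality gives, on
$\Omega$,
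$$
\frac{(B^{(l)}_{II'})^2}{\varsigma_I\varsigma_{I'}}\le
\frac{C}{v\,n^2|I||I'|}\ \sum_{J\subseteq I'}\vartheta_J^2\
\sum_{J\subseteq I'}\omega_J\,,
$$
where $J$ runs over the level $l$. The last sum has expectation at most
$Cvn|I'|$. Summing over $I\supseteq I'$ and then over $I'$, we get from
\eqref{Pr.1}
$$
\E\,\mathbf 1_\Omega\|B^{(l)}\|_\Sigma^2\le
C\,2^l\sum_{|J|=2^{-l}}\theta_J^2\le C\,2^{l(1-2k)}\,.
$$
Since $k>1/2$, it follows that
\begin{equation}\label{Up.5}
\E\,\mathbf 1_{\Omega'}\|B_*\|_\Sigma\le C\eta^{k-1/2}\,.
\end{equation}

\paragraph{Step 3. Exchange of the correctors.}
Fix a measurable $f:\bbr^d\to[0,1]$. Let $F(U,\Gamma)$ be the function of
Proposition~\ref{A.2}, which equals $\int f\,\dd\cN(U,\Gamma)$ for
$\Gamma\succeq\Lambda/2$. Condition on $(y,G'')$ in $\Omega'$. Take $\zeta$,
$(X^*,W^*)$ and $(X,W)$ independent, and define a point and two L\'evy processes
by
\begin{gather*}
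z_0=\big(Y+G''+v'\vartheta/2\,,\ \Lambda+v\Id-V+B_*\big)\,,\\
\cZ_\tau^*=\big(\zeta_\tau+X_\tau^*\,,\ B(\zeta_\tau)-W_\tau^*\big)\,,\qquad
\cZ_\tau=\big(X_\tau\,,\ \tau\Sigma/2-W_\tau\big)\,.
\end{gather*}
The pair of parameters in \eqref{Pr.5} has the law of $z_0+\cZ_1^*$. If $\cL^*$
and $\cL$ are the generators of the two processes, then
\begin{equation}\label{Up.6}
\E F(z_0+\cZ_1^*)-\E F(z_0+\cZ_1)
=\int_0^1\E\,(\cL^*F-\cL F)(z_0+\cZ_\tau^*+\cZ_{1-\tau})\,\dd\tau\,.
\end{equation}
By \eqref{Up.3} and \eqref{Up.4}, the matrix component of the argument on the
right is at least $0.7\Lambda$ outside a negligible event. That event may be
ignored, because $\cL^*F$ and $\cL F$ are bounded by a power of $n$.

Let $\Gamma\succeq0.6\Lambda$. By the heat equation \eqref{A.heat}, the derivative
of $F$ in the direction $(e_J,B(e_J))$ is $(\partial_J+R_J(\nabla))F$, where
$\nabla$ acts on $U$. By \eqref{A.tay} and \eqref{Pr.3}, the jumps of a corrector
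contribute to the generator its polynomial, evaluated at $\nabla$ and applied to
$F$. The error is at most
$$
C\sum_i|\kappa_i|\,|w_i|_\Lambda^q\le
C\eta^{q/2-1}\tr(\Lambda^{-1}\cdot\mathrm{cost})\le Cn^2\eta^{q/2}\le C/n\,.
$$
So, up to $O(1/n)$, the generators $\cL^*$ and $\cL$ act on $F$ as the
differential operators with the symbols
$$
\frac12\sum_J\varsigma_J(u_J+R_J)^2+P^*\qquad\mbox{and}\qquad
\frac12\sum_J\varsigma_Ju_J^2+P\,.
$$
These coincide by \eqref{Pr.4}. Hence \eqref{Up.6} is $O(1/n)$, and
$$
\E f(\wt G)=\E F(z_0+\cZ_1)+O(1/n)\,,
$$
where the expectations are now unconditional.

Next write $Y=v\vartheta+M_{vn}-\beta$. Here $M_t$ is the integral of $a$ with
respect to the martingale part of $\ov y$, and
$$
\beta=\int_0^{vn}a(t)\int_{|x|>\eta b}x\,\nu_t(\dd x)\,\dd t\,.
$$
Since $\int_0^{vn}aa^\top\dd t=v\Id$, one has
$|\beta|\le v\sqrt n\,L(\eta b)^{1-p}$, and so $|\beta|_\Sigma\le L\eta$ by
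\eqref{Pr.2}. Put
$$
U_0=v\vartheta+v'\vartheta/2+G''\,,\qquad\Gamma_0=\Lambda+v\Id+\Sigma/2\,.
$$
Outside a negligible event,
\begin{equation}\label{Up.7}
\Gamma_0-V-W_1\succeq0.9\Lambda+\Sigma/4\,.
\end{equation}
After the exchange the Gaussian component is thus of the size of $\Sigma$, and
not only of $\Lambda$. This allows us to drop $\beta$ and $B_*$ by means of
\eqref{A.tv} and \eqref{Up.5}:
\begin{equation}\label{Up.8}
\E f(\wt G)=\E F\big(U_0+M_{vn}+X_1\,,\ \Gamma_0-V-W_1\big)+O(\eta^{k-1/2})\,.
\end{equation}

\paragraph{Step 4. The martingale argument.}
Given the path, $(X_1,W_1)$ is a sum of independent contributions, one for each
jump $x_i$. We reveal each of them at the time $t_i$, by attaching independent
marks to the jumps. This does not change the characteristics of $\xi$. We obtain
a process $(U_t,\Gamma_t)$ which starts at $(U_0,\Gamma_0)$ and ends at the
argument of $F$ in \eqref{Up.8}.

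When $\ov y$ jumps by $x$, this process jumps by
$(\mathsf Xa,-\mathsf Waa^\top)$, where
$$
\mathsf X=x+b(z_1+\dots+z_{\mathsf N})\,,\qquad\mathsf W=x^2+b^2\mathsf N\,.
$$
The $z_i$ are bounded, and $\mathsf N$ is a Poisson variable with mean at most
$C|x/b|^3$. Write $\E_x$ for the mean over these marks. Then
$\E_x(|\mathsf X|+\sqrt{\mathsf W})^s\le Cx^2b^{s-2}$ for $2\le s\le q$. By
\eqref{Pr.3},
$$
\E_x\,e^{\mathsf X\lambda-\mathsf W\lambda^2/2}
=\exp\Big(\sum_{s=1}^{q-1}\frac{(-1)^{s-1}}s(x\lambda)^s+O(\lambda^q)\Big)
=1+x\lambda+O(\lambda^q)\,.
$$
Therefore, for $\Gamma\succeq0.6\Lambda$, the expansion \eqref{A.tay} yields
\begin{equation}\label{Up.9}
\big|\E_xF(U+\mathsf Xa,\Gamma-\mathsf Waa^\top)-F(U,\Gamma)
-x\,\partial_aF(U,\Gamma)\big|\le Cx^2\eta^{q/2}\,.
\end{equation}
For arbitrary $\Gamma$ the left side is at most $x^2n^C$.

Apply It\^o's formula to $F(U_t,\Gamma_t)$. As long as
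$\Gamma_t\succeq0.6\Lambda$, the two terms containing $c_t$ cancel by
\eqref{A.heat}, and the jump term is bounded through \eqref{Up.9} and
\eqref{In.2}. Otherwise the drift is at most $n^C$. The matrices $\Gamma_t$
decrease in $t$, so by \eqref{Up.7} the second case is negligible. Thus
$$
\E F(U_{vn},\Gamma_{vn})=\E F(U_0,\Gamma_0)+O(1/n)\,.
$$
Averaging over $G''$ gives
$\E F(U_0,\Gamma_0)=\int f\,\dd\cN((v+v')\vartheta,\Sigma+v\Id+\Lambda)$. All the
bounds are uniform in $f$, so \eqref{Up.8} proves the theorem. \qed

\subsection{Proof of Theorem~\ref{Th.up}}

If $k\ge1$ we replace $k$ by $0.9$. This enlarges the ball and keeps \eqref{M}. So
let $1/2<k<1$.

We process the observations backwards in time. Let $r_0=0$,
$r_1=\lfloor n\ve\rfloor$ and $r_{j+1}=\min\{2r_j,n\}$ for $j\ge1$. Draw
$G_0\sim\cN(0,\Lambda)$. Let $G_{j+1}$ be the output of the step applied to $G_j$
and to the increments of $y$ on $(n-r_{j+1},n-r_j]$, with
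$$
v'=r_j/n\,,\qquad v=(r_{j+1}-r_j)/n\,,\qquad\Sigma=v'\Id+(j+1)\Lambda\,.
$$
We claim that for every admissible noise the law of $G_j$ is within $Cjn^{-c'}$ of
$\cN(r_j\vartheta/n,\ (r_j/n)\Id+(j+1)\Lambda)$.

Suppose this holds for $j$. The vector $G_j$ uses only the increments after the
time $n-r_j$. These still satisfy \eqref{In.2} after conditioning on any earlier
event of positive probability. Hence the same bound holds almost surely for the
conditional law of $G_j$ given $(y_t)_{t\le n-r_j}$. At the price $Cjn^{-c'}$ we
may therefore replace $G_j$ by a Gaussian vector independent of this past.
Theorem~\ref{Th.step} then gives the claim for $j+1$.

After $O(\ln n)$ steps we obtain, up to an error $o(1)$, a vector with the law
$\cN(\vartheta,\Id+j^*\Lambda)$, where $j^*\le C\ln n$. Multiply its coordinate
$I$ by $\sqrt{(1+j^*\ve)/(1+j^*\ve_I)}$. By \eqref{Pr.1} the squared norm of the
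change in the mean is at most
$$
(j^*)^2\sum_I(\ve_I-\ve)^2\vartheta_I^2\le
\frac C{\ln^2n}\sum_I|I|^{-2k}\theta_I^2\le\frac C{\ln n}\,.
$$
For the levels $l\ge l_1$ append independent $\cN(0,1+j^*\ve)$ variables. The
omitted means have squared norm at most $Cnd^{-2k}\to0$. So, up to an error
$o(1)$, we have produced the whole sequence
\begin{equation}\label{Up.10}
\sqrt n\,\theta_I+\sqrt{1+\iota_n}\;\zeta_I\,,\qquad
\zeta_I\ \mbox{i.i.d.}\ \cN(0,1)\,,
\end{equation}
with $\iota_n=j^*\ve\le Cn^{-\gamma}\ln n$. For $1+\iota_n=n/n'$ this sequence
has the law of a sufficient statistic for $\GG_{S,n'}$.

If $k>k_*$, then by \eqref{In.5} we can choose $\gamma>1/(4k+2)$, and
Proposition~\ref{A.5} gives (i). If $k\le k_*$, then $1-1/(2k)<1/3$, and we can
choose $\gamma>1-1/(2k)-\epsilon$. Then $1+\iota_n\le n/(n-m)$ for large $n$, and
adding independent noise gives (ii). \qed

\section{Lower bound}\label{sec:Lo}

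We prove Theorem~\ref{Th.lo}. The notation of Sections~\ref{sec:Pr}
and~\ref{sec:Up} is not used here, and $\|\cdot\|$ is the norm of $L_2[0,1]$. The
prior involves three families of signs. They govern a coarse part of the signal, a
fine part of the signal and the variance of the noise.

\subsection{The prior}

Fix $\Psi,\psi\in C_c^\infty(0,1)$ with $0\le\Psi\le1$, $\Psi=1$ on $[1/4,3/4]$,
$|\psi|\le1$, $\psi\ne0$ and $\int\psi=0$. Divide $[0,1]$ into
$D=\lceil n^{1/(2k+1)}\rceil$ equal blocks, indexed by $j$. Divide the middle
half of each block into $M$ cells of length $h=1/(2DM)$, indexed by $i$. We write
$i\in j$ if the cell $i$ lies in the block $j$. Let $\Psi_j$ and $\psi_i$ be the
functions $\Psi$ and $\psi$ carried to the block $j$ and to the cell $i$. Put
$$
d=DM\,,\quad N=nh\,,\quad a_1=c_0D^{-k}\,,\quad a_2=c_0h^k\,,\quad
A=a_2\|\psi\|\sqrt{Nd}\asymp\sqrt n\,h^k\,.
$$
For a sequence $A_n\in[1/\ln n,\ln n]$ we choose $M$ so that $A\asymp A_n$. Then
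$M\to\infty$, $N\asymp A^{1/k}n^{1-1/(2k)}\to\infty$, $a_2/a_1\to0$ and
$Na_1^2\asymp1/M$.

We need a sequence $\delta=\delta_n$ such that
\begin{equation}\label{Lo.1}
\max\{m/n,\ D^{-1/2}\}=o(\delta)\,,\qquad N\delta\to0\,.
\end{equation}
The product $n^{1-1/(2k)}\max\{m/n,D^{-1/2}\}$ tends to zero if $k<k_*$ and is
bounded if $k=k_*$. So for $k<k_*$ such a $\delta$ exists if $A_n\to\infty$
slowly enough. For $k=k_*$ it exists whenever $A_n\to0$. This is the only place
where $k_*$ enters. Note that $a_1=o(\delta)$, since $k>1/2$.

Let $\omega_j$, $\tau_i$, $\chi_i$ be independent symmetric signs, and define the
periodic functions
$$
f=a_1\sum_j\omega_j\Psi_j+a_2\sum_i\tau_i\psi_i\,,\qquad
\varphi=\sum_i\chi_i\psi_i\,.
$$
Interpolation between the bounds for each sum and for its derivative shows that
$f\in\Theta_k$ if $c_0$ is small enough.

Let $\mu$ be the law with the masses $1/2,1/4,1/4$ at $0,\sqrt2,-\sqrt2$. On its
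support $x^2-1=\pm1$ and $x(x^2-1)=x$. The \emph{data} are the points $(t,x)$ of a
Poisson process on $[0,n]\times\bbr$ with the intensity
\begin{equation}\label{Lo.2}
\big(1+xf(t)+\delta(x^2-1)\varphi(t)\big)\,\dd t\,\mu(\dd x)\,.
\end{equation}
Let $y_t$ be $(1+\delta)^{-1/2}$ times the sum of the marks $x$ up to the time
$t$. It satisfies \eqref{In.1} with $S=(1+\delta)^{-1/2}f\in\Theta_k$. The noise
has independent increments, jumps bounded by $\sqrt2$ and the variance rate
$(1+\delta\varphi)/(1+\delta)\le1$. So its law belongs to $\cQ_n$. We allow the
kernel to use all the data, including the points with $x=0$.

\subsection{The Gaussian model}

By sufficiency, $\GG_{S,n-m}$ amounts to observing
$\dd\wt y=f\,\dd t+\wt n^{-1/2}\dd w$ on $[0,1]$, where
$\wt n=(n-m)/(1+\delta)=n(1+O(\delta))$. Put
$$
g_j=\tanh\Big(\wt na_1\int\Psi_j\,\dd\wt y\Big)\,,\qquad
Z_i=\sign\int\psi_i\,\dd\wt y\,,
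$$
and define
\begin{equation}\label{Lo.3}
T_j=\frac1{\sqrt M}\sum_{i\in j}\chi_iZ_i\,,\qquad
\cT=\frac1{\sqrt d}\sum_i\tau_iZ_i\,.
\end{equation}
The functions $\Psi_j$ and $\psi_i$ are all orthogonal. Let
$e(s)=\E(1-\tanh\zeta)^2$ for $\zeta\sim\cN(s,s)$. Let $s=na_1^2\|\Psi\|^2/D$,
which has a finite positive limit, and $\wt s=s\wt n/n$. The variables
$(\omega_j-g_j)^2$ are independent with the mean $e(\wt s)$. The signs $\chi_i$
are independent of $(\omega,g,Z)$.

Choose $\kappa_n$ with $\sqrt D=o(\kappa_n)$ and $\kappa_n=o(\delta D)$. Let
$\cA$ be the event on which
\begin{equation}\label{Lo.4}
\Big|\sum_j(\omega_j-g_j)^2-De(\wt s)\Big|\le\kappa_n\,,\quad
\sum_j(T_j^2-1)\le\kappa_n\,,\quad
\Big|\sum_jT_j(\omega_j-g_j)\Big|\le\kappa_n\,.
\end{equation}
By Chebyshev's inequality, $\cA$ has probability tending to one in the Gaussian
model. Moreover, there the signs $\tau_iZ_i$ are i.i.d., and
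\begin{equation}\label{Lo.5}
\E\,\cT=A(\rho_*+o(1))\,,\qquad\rho_*=\sqrt{2/\pi}\,.
\end{equation}

\subsection{Posterior means in the jump model}

Let $\sum^{(i)}$ denote the sum over the data points with $t$ in the cell $i$
modulo $1$. The number of its terms is Poisson with mean $N$. Put
$$
Y_i=\frac{\sum^{(i)}x\,\psi_i(t)}{\|\psi\|\sqrt N}\,,\qquad
\gamma=\delta a_1\|\psi\|\sqrt N\,,\qquad\mbox{so that}\quad
\gamma\sqrt M\asymp\delta\,.
$$
Given the signs, the $Y_i$ are independent, have bounded moments of every order
and converge uniformly in law to $\cN(0,1)$. Hence
\begin{equation}\label{Lo.6}
\ov\rho_j:=\frac1M\sum_{i\in j}|Y_i|\to\rho_*\quad\mbox{in }L_2\,.
\end{equation}
Below, $o_2(\cdot)$ refers to the $L_2$ norm and is uniform in $i$ and $j$. Define
$$
\ov\chi_i=\E(\chi_i|\mbox{data},\omega,\tau)\,,\quad
\ov\tau_i=\E(\tau_i|\mbox{data},\omega,\chi)\,,\quad
\wh\omega_j=\E(\omega_j|\mbox{data})\,.
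$$
The likelihood factorizes over the cells and blocks. So in each of these three
conditional laws the signs in question are independent.

\begin{proposition}\label{Pr.post}
There are functions $\chi_i^0$ of the data alone such that, for $i\in j$,
\begin{gather}
\ov\chi_i=\chi_i^0-\gamma\,\omega_jY_i+o_2(\gamma)\,,\qquad
\E\,\ov\chi_i^2\le CN\delta^2\,,\label{Lo.7}\\
\sqrt d\;\ov\tau_i=AY_i+o_2(A)\,,\label{Lo.8}\\
\E(\omega_j-\wh\omega_j)^2\ge e(\wt s)-C\delta\,.\label{Lo.9}
\end{gather}
\end{proposition}

\begin{proof}
The total mass of \eqref{Lo.2} at each $t$ is one, so the likelihood is the
product of the intensities at the data points. Bayes' formula gives
$\ov\chi_i=\tanh H_i$, where
$$
H_i=\sum\nolimits^{(i)}\artanh\frac{\delta(x^2-1)\psi_i}{1+xf}\,.
$$
Let $H_i^0$ be the same sum with $f=0$, and put $\chi_i^0=\tanh H_i^0$. Given the
signs, $H_i^0$ has mean $O(N\delta^2)$, and each of its $L_s$ norms is
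$O(\delta\sqrt N)=o(1)$. On the cell, $f=a_1\omega_j+a_2\tau_i\psi_i$. Using
$x(x^2-1)=x$ we get
$$
H_i-H_i^0=-\gamma\,\omega_jY_i-\delta a_2\tau_i\sum\nolimits^{(i)}x\psi_i^2
+\sum\nolimits^{(i)}O(\delta a_1^2+\delta^3a_1)\,.
$$
The last two terms are $o(\gamma)$ in every $L_s$, because $a_2/a_1\to0$ and
$\sqrt N(a_1+\delta)\to0$. Since
$\tanh H-\tanh H^0=(H-H^0)\big(1+O(H^2+(H^0)^2)\big)$, this proves \eqref{Lo.7}.

In the same way, $\ov\tau_i$ is the hyperbolic tangent of
$\sum^{(i)}a_2x\psi_i\,(1+O(a_1+\delta))$. This gives \eqref{Lo.8}.

To prove \eqref{Lo.9}, reveal $\tau$ and $\chi$, which can only lower the Bayes
risk. The posterior mean of $\omega_j$ becomes $\tanh H$, where $H$ is the sum of
$\artanh(a_1x\Psi_j/u)$ over the data points. Here $u=1+O(\delta)$ is the density
in \eqref{Lo.2} without its term $\omega_ja_1x\Psi_j$. Given all the signs,
$\omega_jH$ is a compound Poisson variable with jumps $O(a_1)$. Its mean is
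$$
n\iint\Big(\omega_ja_1x\Psi_j+\frac{a_1^2x^2\Psi_j^2}u\Big)\,\mu(\dd x)\,\dd t
+O\Big(\frac{na_1^3}D\Big)=s+O(\delta)\,,
$$
with $t$ running over one period. Likewise its variance is $s+O(\delta)$, and the
third absolute moment of its L\'evy measure is $O(a_1)$. The function
$(1-\tanh)^2$ has bounded derivatives. Lindeberg's replacement argument therefore
gives $\E(1-\tanh\omega_jH)^2=e(s)+O(\delta)=e(\wt s)+O(\delta)$.
\end{proof}

\subsection{The obstruction}

Now let $g_j\in[-1,1]$ and $Z_i\in\{-1,1\}$ be \emph{arbitrary} randomized
functions of the data. Define $T_j$, $\cT$ and $\cA$ by \eqref{Lo.3} and
\eqref{Lo.4}. Conditioning on $(g,Z)$ in addition to the data does not change the
posterior laws. Put
$$
\rho_j=\frac1M\sum_{i\in j}Y_iZ_i\,,\qquad\rho=\frac1D\sum_j\rho_j\,,\qquad
\mbox{so that}\quad|\rho_j|\le\ov\rho_j\,.
$$
The next proposition says that a rule which imitates the Gaussian model on $\cA$
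must lose a fixed part of the information on the fine signs.

\begin{proposition}\label{Pr.obs}
There is a constant $c_1>0$ such that, for any sequence of rules $(g,Z)$,
$$
\PP\big(\cA\cap\{\rho>\rho_*-c_1\}\big)\to0\,.
$$
\end{proposition}

\begin{proof}
All orders in probability are meant on $\cA$, and $|\cdot|$ is the norm of
$\bbr^D$. We use the three inequalities of \eqref{Lo.4} in turn.

Conditioning on the data and $(g,Z)$, we have
$$
\sum_j(\omega_j-g_j)^2=\sum_j(1-\wh\omega_j^2)+|g-\wh\omega|^2+O_P(\sqrt D)\,.
$$
The variables $1-\wh\omega_j^2$ are independent and bounded, and their means are
bounded below by \eqref{Lo.9}. So the first inequality gives
\begin{equation}\label{Lo.10}
|g-\wh\omega|^2=O_P(\delta D)\,.
\end{equation}

Now condition also on $\omega$ and $\tau$. The $T_j$ are then independent, with
the means $t_j=M^{-1/2}\sum_{i\in j}\ov\chi_iZ_i$, the variances
$1-M^{-1}\sum_{i\in j}\ov\chi_i^2$ and bounded fourth central moments. Hence
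$$
\sum_j(T_j^2-1)=|t|^2+O_P(DN\delta^2)+O_P(\sqrt D+|t|)\,.
$$
By the second inequality and \eqref{Lo.1}, $|t|^2=o_P(\delta D)$. By \eqref{Lo.7},
\begin{equation}\label{Lo.11}
t_j=t_j^0-\gamma\sqrt M\,\omega_j\rho_j+o_2(\delta)\,,\qquad
t_j^0=\frac1{\sqrt M}\sum_{i\in j}\chi_i^0Z_i\,.
\end{equation}
Thus $|t-t^0|^2=O_P(\delta^2D)$, and $|t^0|^2=o_P(\delta D)$ as well. The vector
$t^0$ depends only on the data and $Z$. Together with \eqref{Lo.10} this gives
\begin{equation}\label{Lo.12}
\langle t^0,\omega-g\rangle
=\langle t^0,\omega-\wh\omega\rangle+\langle t^0,\wh\omega-g\rangle
=O_P(|t^0|)+O(|t^0|\,|\wh\omega-g|)=o_P(\delta D)\,.
\end{equation}

Finally, $\sum_jT_j(\omega_j-g_j)=\langle t,\omega-g\rangle+O_P(\sqrt D)$. The
third inequality therefore gives $\langle t,\omega-g\rangle=o_P(\delta D)$.
Comparing this with \eqref{Lo.11} and \eqref{Lo.12}, and recalling that
$\gamma\sqrt M\asymp\delta$, we find
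$$
\sum_j\rho_j(1-\omega_jg_j)=o_P(D)\,.
$$
Here $(\omega_j-g_j)^2/2\le1-\omega_jg_j\le2$. Using \eqref{Lo.6} and the first
inequality once more, we obtain
$$
2\sum_j(\ov\rho_j-\rho_j)\ge\sum_j(\ov\rho_j-\rho_j)(1-\omega_jg_j)
\ge\frac{\rho_*\,e(\wt s)}2\,D+o_P(D)\,.
$$
Hence $\rho\le\rho_*-\rho_*e(\wt s)/4+o_P(1)$ on $\cA$. It remains to note that
$e(\wt s)$ has a positive limit.
\end{proof}

\subsection{End of the proofs}

\paragraph{Proof of Theorem~\ref{Th.lo}.}
Take any kernels and compute $(g,Z)$ from their output. The joint law of the signs
and $(g,Z)$ differs from that in the Gaussian model by at most the supremum in
\eqref{In.4}. Given the data, $\omega$, $\chi$ and $Z$, the signs $\tau_iZ_i$ are
independent, and by \eqref{Lo.8} the conditional mean of $\cT$ is
\begin{equation}\label{Lo.13}
A\rho+o_2(A)\,.
\end{equation}

Let $k<k_*$, so that $A\to\infty$. Then $\cT/A=\rho+o_P(1)$. By
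Proposition~\ref{Pr.obs} the event
$$
\cA^*=\cA\cap\{\cT>A(\rho_*-c_1/2)\}
$$
has probability tending to zero. In the Gaussian model its probability tends to
one, by \eqref{Lo.5}. Hence $\Delta(n,n-m)\to1$.

Let $k=k_*$, and suppose that $\Delta_n=\Delta(n,n-m)\to0$ along a subsequence.
Take $A_n=\max\{\sqrt{\Delta_n},1/\ln n\}$ and kernels with the error
$\Delta_n+1/n=o(A)$. Then $\PP(\cA)\to1$. Since $\rho$ is bounded in $L_2$,
Proposition~\ref{Pr.obs} gives $\limsup\E\rho\le\rho_*-c_1$.

For a sum of $d$ independent signs with the means $m_i$, divided by $\sqrt d$, the
characteristic function at the point $1$ is
$\prod_i(\cos d^{-1/2}+\sqrt{-1}\,m_i\sin d^{-1/2})$. Its imaginary part is
$$
e^{-1/2}\sin\Big(\frac1{\sqrt d}\sum_im_i\Big)
+O\Big(\frac1d\sum_im_i^2+\frac1{\sqrt d}\Big)\,.
$$
By \eqref{Lo.8} and \eqref{Lo.13}, $\E\sin\cT=e^{-1/2}A(\E\rho+o(1))$. In the
Gaussian model the same expectation is $e^{-1/2}A(\rho_*+o(1))$. The two must
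differ by $o(A)$, so $\E\rho\to\rho_*$. This is a contradiction. \qed

\paragraph{Proof of Corollary~\ref{Co.2}(ii).}
By the inclusion of the balls we may assume $1/2<k<k_*$. Take $m=0$. In $f$
replace $\tau_i$ by $\tau_i+\chi_i/n$. This changes the Poisson law and the
Gaussian law by $o(1)$ in total variation, and now $S$ determines all the signs.
Let a decision be a pair $(g,Z)$. There are $\epsilon_n\to0$ such that, for a set
of these signals of prior probability tending to one, the Gaussian rule meets
$\cA^*$ with probability at least $1-\epsilon_n$. For such $S$ let the loss be the
indicator of the complement of $\cA^*$. For all other $S$ let it be zero. The
Gaussian rule has risk at most $\epsilon_n$. In the jump model the Bayes risk of
any rule tends to one. \qed

\paragraph{Necessity in Corollary~\ref{Co.3}.}
We may assume $1/2<k\le k_*$. Use the data \eqref{Lo.2} on
$n'=n+\lceil n^{2/3}\rceil$ periods. With probability $1-O(n^{-1/3})$ there are at
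least $n$ points. Taken in a random order, the pairs
$(t\bmod1,\ (1+\delta)^{-1/2}x)$ form a sample \eqref{Ex.1} with errors bounded by
$2$. A kernel for the sample is thus a kernel for the data, with an additional
error $O(n^{-1/3})$. The proof of Theorem~\ref{Th.lo} applies to it, since
$m=n'-n=o(n^{1/(2k)})$. \qed

\section{Appendix}\label{sec:A}
\renewcommand{\theequation}{A.\arabic{equation}}
\renewcommand{\thetheorem}{A.\arabic{theorem}}
\renewcommand{\thesubsection}{A.\arabic{subsection}}

\subsection{Gaussian mixtures}

\begin{proposition}\label{A.1}
For $3\le s<q$ there are positive measures $\pi_s^\pm$ with finite support which
satisfy \eqref{Pr.3}.
\end{proposition}

\begin{proof}
Let $He_j$ be the Hermite polynomials, so that
$e^{z\lambda-\lambda^2/2}=\sum_jHe_j(z)\lambda^j/j!$. Let $\pi$ be the
Gauss--Hermite quadrature measure with $q$ nodes. It has the moments of $\cN(0,1)$
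up to the order $2q-1$. Put $\pi_s^\pm=(C\pm He_s)\,\pi$, with $C$ so large that
both measures are positive. By orthogonality,
$\int He_j\,\dd\pi_s^\pm=\pm s!\,\mathbf 1_{\{j=s\}}$ for $1\le j<q$.
\end{proof}

Define the polynomials $H_j$ by
$e^{X\lambda-W\lambda^2/2}=\sum_jH_j(X,W)\lambda^j$. We write $\partial_w$ for the
derivative in $U$ along $w$.

\begin{proposition}\label{A.2}
For every measurable $f:\bbr^d\to[0,1]$ there is a smooth function
$F(U,\Gamma)\in[0,1]$ of a vector and a symmetric matrix with the following
properties. It equals $\int f\,\dd\cN(U,\Gamma)$ if $\Gamma\succeq\Lambda/2$. Its
first and second derivatives are bounded by $n^C$. For $\Gamma\succ\Lambda/2$,
\begin{equation}\label{A.heat}
\frac{\dd}{\dd s}F(U,\Gamma+sB)\Big|_{s=0}
=\frac12\sum_{I,J}B_{IJ}\,\partial_I\partial_JF(U,\Gamma)\,.
\end{equation}
For $\Gamma\succeq0.6\Lambda$ and all $w\in\bbr^d$, $X\in\bbr$, $W\ge0$,
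\begin{equation}\label{A.tay}
\Big|F(U+Xw,\Gamma-Www^\top)-\sum_{j<q}H_j(X,W)\,\partial_w^jF(U,\Gamma)\Big|
\le C\varrho^q\,,
\end{equation}
where $\varrho=(|X|+\sqrt W)\,|w|_\Lambda$. The constants do not depend on $f$.
\end{proposition}

\begin{proof}
Let $\Xi$ be a random symmetric matrix. Its entries on and above the diagonal are
independent, with a fixed smooth density rescaled to $[-1/(8d),1/(8d)]$, so that
$\|\Xi\|\le1/8$. Put
$$
\phi(\Gamma)=\PP\Big(\Lambda^{-1/2}\Gamma\Lambda^{-1/2}+\Xi\succeq\frac38\,\Id\Big)\,,
\qquad F(U,\Gamma)=\phi(\Gamma)\int f\,\dd\cN(U,\Gamma)\,.
$$
The function $\phi$ equals one for $\Gamma\succeq\Lambda/2$ and vanishes unless
$\Gamma\succeq\Lambda/4$. Its first two derivatives are bounded by a power of
$d/\ve$. The Gaussian integral satisfies \eqref{A.heat}, and its $j$-th derivative
along $w$ is at most $\sqrt{j!}\,|w|_\Gamma^j$. This proves all the claims except
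\eqref{A.tay}.

If $\varrho>1/4$, each term on the left of \eqref{A.tay} is at most $C\varrho^q$.
If $\varrho\le1/4$, apply Taylor's formula to
$s\mapsto F(U+sXw,\Gamma-s^2Www^\top)$ on $[0,1]$. The matrix stays above
$\Lambda/2$. By \eqref{A.heat}, differentiation in $s$ acts on $F$ as
$X\partial_w-sW\partial_w^2$. So the Taylor coefficients at zero are
$H_j\partial_w^jF$, and the $q$-th derivative is at most $C\varrho^q$.
\end{proof}

We also use the standard bound
\begin{equation}\label{A.tv}
\|\cN(U+\beta,\Gamma+B)-\cN(U,\Gamma)\|_{TV}
\le C\big(|\beta|_\Gamma+\|B\|_\Gamma\big)\,.
\end{equation}
It follows from the Kullback--Leibler divergence if $\|B\|_\Gamma\le1/2$, and is
trivial otherwise.

\subsection{Deviations of random matrices}

We use two inequalities of Tropp for symmetric $d\times d$ matrices. For fixed
$A_J$ and independent standard normal $\zeta_J$ (see \cite{Tr2}),
\begin{equation}\label{A.gs}
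\PP\Big(\Big\|\sum_J\zeta_JA_J\Big\|\ge x\Big)
\le2d\exp\Big(-\frac{x^2}{2\|\sum_JA_J^2\|}\Big)\,.
\end{equation}
For martingale differences with $\|D_j\|\le R$ and
$\|\sum_j\E(D_j^2|\mathcal F_{j-1})\|\le s$ almost surely (see \cite{Tr1}),
\begin{equation}\label{A.fr}
\PP\Big(\Big\|\sum_jD_j\Big\|\ge x\Big)
\le2d\exp\Big(-\frac{x^2/2}{s+Rx/3}\Big)\,.
\end{equation}

\begin{proposition}\label{A.3}
Let $d\le n$ and let $c>0$ be fixed. Let $(N_t)_{t\le T}$ be a square integrable
martingale of symmetric matrices with $N_0=0$ and with jumps of norm at most
$\delta=Cn^{-c}$. Suppose that
$\E((N_t-N_s)^2|\mathcal F_s)\preceq\int_s^t\mathsf B(u)\,\dd u$, where
$\mathsf B$ is deterministic and $\|\int_0^T\mathsf B\,\dd u\|\le\delta$. Then the
event $\|N_T\|>1/40$ is negligible.
\end{proposition}

\begin{proof}
Let $D_j$ be the increments of $N$ over a partition, and let
$D_j'=D_j\mathbf 1_{\{\|D_j\|\le2\delta\}}$. As the mesh tends to zero, the sum
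$\sum_j\|D_j-D_j'\|$ is eventually zero on almost every path. It is at most
$\sum_j\|D_j\|_F^2/(2\delta)$, which converges in $L_1$. So it tends to zero in
$L_1$. Hence $\sum_j(D_j'-\E(D_j'|\mathcal F_{j-1}))\to N_T$ in $L_1$. To these
sums \eqref{A.fr} applies with $R=4\delta$ and $s=\delta$.
\end{proof}

\begin{proposition}\label{A.4}
Let a corrector satisfy $|w_i|_H^2\le Cn^{-c}$ for all $i$, and let $\tau$ times
its cost be at most $Cn^{-c}H$. Then $W_\tau\preceq H/20$ outside a negligible
event.
\end{proposition}

\begin{proof}
The mean of $H^{-1/2}W_\tau H^{-1/2}$ has norm $O(n^{-c})$. The compensated process
has jumps of norm $O(n^{-c})$ and a variance of norm $O(n^{-2c})$. Apply
Proposition~\ref{A.3}.
\end{proof}

\subsection{Additional observations in the white noise model}

The following simple fact is in the spirit of \cite{LC,LZ}.

\begin{proposition}\label{A.5}
Let $k\le1$ and $0\le\iota_n=o(n^{-1/(4k+2)})$. Then the sequence \eqref{Up.10}
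can be transformed into the same sequence with $\iota_n=0$, with a total variation
error tending to zero uniformly over $\Theta_k$.
\end{proposition}

\begin{proof}
Leave the first $D=2^l\asymp n^{1/(2k+1)}$ coordinates unchanged and divide the
others by $\sqrt{1+\iota_n}$. By \eqref{A.tv} and \eqref{Pr.1}, which also holds
for $k=1$, the error is at most $C\iota_n(\sqrt D+\sqrt n\,D^{-k})\to0$.
\end{proof}

\end{document}
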